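# Near-Optimal Online Learning on Unknown Schedules via Overlapping Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent online learning, the attainable regret depends on the schedule: who acts when, and which messages have arrived by then. Agents see only their own causal past, and existing guarantees can be polynomially worse than the regret attainable when the schedule is announced. We determine on which networks this gap can be closed. We present Multiscale Overlapping Local Descent (MOLD), in which agents take local steps on stale models while hubs mix stale copies in a way that preserves their average. With one parameter server and arbitrary delays, MOLD is within a factor $O(\log^{3/2}T)$ of the known-schedule minimax regret on every schedule. On an arbitrary connected network with $n$ agents and vertex integrity $\iota$, the best possible factor for $T\ge n^4$ lies between $\Omega(\iota^{1/4}+\sqrt{\log n})$ and $O(\iota^2\log^{3/2}T)$. For such horizons that are polynomial in $n$, the factor is therefore polylogarithmic if and only if $\iota$ is. On balanced two-tier trees it is $n^{1/4}$, up to logarithms.

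## 1 Introduction

Learners in a network rarely act in lockstep. Requests reach them at irregular times, and their messages take unpredictable times to arrive. Multi-agent online convex optimization [2] models this situation. In each round $t$, one agent plays a point $x_t\in\mathcal X$, suffers a convex loss $f_t(x_t)$, and observes a subgradient. The agents share what they observe and aim to minimize the joint regret

$$
\mathrm{Reg}=\sum_t f_t(x_t)-\min_{u\in\mathcal X}\sum_t f_t(u). \tag{1}
$$

The schedule induces a partial order $P$ on the rounds, with $s\prec t$ when the feedback of $s$ can reach $t$. Let $R^*(P)$ be the minimax regret when the schedule is announced in advance.

The difficulty is that no agent knows $P$. An agent cannot even tell whether anyone else is currently active. Hsieh et al. [2] identify learning without such non-local information as a main challenge, and bound the regret by the amount of missing feedback. Their bounds are optimal in the worst case over schedules, but can be of order $T^{3/4}$ when $R^*(P)$ is of order $\sqrt T$. We study the instance-optimal form of their challenge: *can one algorithm come close to $R^*(P)$ on every schedule?* To our knowledge, this was open even for a single server and its clients.

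Our starting point is the overlapping update of Zhou and Pu [1] for decentralized training. Their agents keep computing while models are in transit, then combine the stale models and add the local progress. The average model takes an exact gradient step, so staleness affects only the disagreement between copies. We apply this principle to copies of all dyadic ages at once. The disagreement then enters the regret with a negative sign, and it pays for delays that the algorithm did not know about.

### 1.1 Related work

We first review methods for one learner with delayed feedback, and then methods for several learners with different information.

#### 1.1.1 Single-learner delayed methods

Weinberger and Ordentlich [3] and Joulani et al. [4] split the rounds into undelayed subsequences. Quanrud and Khashabi [5] obtain regret $O(\sqrt{T+D})$ for total delay $D$. Zimmert and Seldin [6] refine bounds of this type by skipping rounds, and Masoudian et al. [7] match the refinement for non-increasing delays. Ryabchenko et al. [8] give a reduction from delayed to immediate feedback. In these settings the learner knows which rounds are pending, which our agents do not.

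#### 1.1.2 Multi-agent methods

The closest work is [2]. For worst-case losses, its guarantees are at best of order $\sqrt{T+D}$, where $D$ counts the incomparable pairs in $P$. Van der Hoeven et al. [9] allow adversarial activations and compete with the best fixed partition of the network. Cesa-Bianchi et al. [10] prove linear regret under adversarial activations for a restricted class of algorithms that ignore the network. Our lower bounds apply to all algorithms. Qiu et al. [11] study unknown feedback delays under synchronous gossip, and [12] studies the minimax regret of a fixed observation digraph.

We use several existing tools. The local learner combines coin betting [13], iterate addition [14], a constraint reduction [15], and dyadic windows [16, 17]. Our rule for choosing a hub uses pairwise tokens, as in [19], and Landau's theorem on tournaments [20]. The logarithmic lower bound is in the spirit of the loss–regret trade-off in [18].

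### 1.2 Main contributions

- **Algorithm.** With one server, MOLD is within $O(\log^{3/2}T)$ of $R^*(P)$ for all activation patterns and all delays, including infinite ones. The same order holds with any constant number of servers.
- **Lower bounds.** A second tier of aggregation already makes such a guarantee impossible. On two-tier trees we determine the necessary loss up to logarithmic factors.
- **Every network.** Up to polynomial equivalence and logarithmic factors, the price of not knowing the schedule is the vertex integrity of the network.

## 2 Algorithm design

Let $T$ be an upper bound on the number of rounds, and set

$$
L=\lfloor\log_2T\rfloor+1,\qquad K=30\sqrt L,\qquad \varepsilon=1/(LT).
$$

We write $\Pi$ for the projection onto $\mathcal X$. A *dyadic interval* is an integer interval $(q2^j,(q+1)2^j]$ with integers $q,j\ge0$. We write $\mathcal D(a,b]$ for the partition of $(a,b]$ into maximal dyadic intervals.

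We first describe MOLD for a class of rounds served by one agent $h$, the *hub*. The hub works in epochs, each with a scale $\lambda$ and a weight $\mu=3K\lambda$. On the $r$-th gradient $\tilde g$ that it accepts in an epoch, it computes

$$
z_r=\Pi\Big(\frac1{\nu_r}\sum_{j:\,2^j\mid r}z_{r-2^j}-\frac{\tilde g}{\mu\nu_r}\Big),\qquad \nu_r=|\{j\ge0:2^j\mid r\}|. \tag{2}
$$

Each agent numbers its own rounds in the class $1,2,\dots$. On every dyadic interval $A$ of these numbers with length less than $2^L$, called a *window*, it runs a fresh coin-betting learner in $\mathbb R^{d+1}$. After inputs $\gamma_1,\dots,\gamma_{c-1}$, this learner outputs

$$
w_c=-\frac1c\Big(\varepsilon-\sum_{l<c}\langle\gamma_l,w_l\rangle\Big)\sum_{l<c}\gamma_l. \tag{3}
$$

We denote its output in round $t$ by $w_t^A=(v_t^A,\beta_t^A)\in\mathbb R^d\times\mathbb R$.

> **Algorithm 1: MOLD with one hub**
>
> **Initialize** the hub with $\lambda=1$, $r=0$, $z_0=0$, and empty sets $C_{i,I}$.
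>
> **Agent $i$, in its round $t$:**
> 1. Let the *snapshot* $(\lambda_t,a_t,\hat z_t)$ be the latest value of $(\lambda,r,z_r)$ known to $i$.
> 2. Set $\tilde x_t=\hat z_t+\sum_{A\ni t}(v_t^A-\beta_t^A\hat z_t)$. Play $x_t=\Pi(\tilde x_t)$ and observe $g_t\in\partial f_t(x_t)$.
> 3. Let $n_t$ be the unit vector along $\tilde x_t-x_t$, or $0$ if the points coincide. Set $\tilde g_t=g_t+\max\{0,-\langle g_t,n_t\rangle\}n_t$.
> 4. Feed $\gamma_t=(\tilde g_t,-\langle\tilde g_t,\hat z_t\rangle)/\sqrt2$ to the $L$ windows containing $t$. Report $(i,\lambda_t,a_t,\tilde g_t)$ without waiting for a reply.
>
> **Hub, for each newly learned round $t$, in time order:**
>
> 5. If $\lambda_t\ne\lambda$, call $t$ *late* and discard it.
> 6. Otherwise increase $r$ by one, set $b_t=r$, and apply (2) with $\tilde g_t$. Add $t$ to $C_{i,I}$ for every $I\in\mathcal D(a_t,b_t]$.
> 7. Let $W_I=\sum_i\sqrt{|C_{i,I}|}$. If $\sum_IW_I^2>2L\lambda^2$, close the epoch: double $\lambda$, set $r=0$, and empty all sets $C_{i,I}$.

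Update (2) has the combine-then-adapt form used in [1]. Regard the hub as holding $L$ copies of the model, where copy $j$ is refreshed every $2^j$ steps. The copies that are due are averaged, and then the gradient is applied. When the projection is inactive, the average $\bar z$ of all $L$ copies satisfies

$$
\bar z_r=\bar z_{r-1}-\frac{\tilde g}{\mu L}.
$$

Keeping stale copies therefore does not disturb the average update.

On a general network, we choose a nonempty set $H$ of $m$ hubs. Let $k$ be the size of the largest component left after deleting $H$. An agent must select a hub without knowing which one will hear from it. Algorithm 2 makes this choice from past handshakes between the hubs.

> **Algorithm 2: MOLD with several hubs**
> 1. Color the agents outside $H$ with $1,\dots,k$, using distinct colors within each component.
> 2. Give each pair of hubs a token, with an initial pass by one of the two that precedes all events. At each of its events, a hub passes the token if the latest pass it knows of was made by the other hub.
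> 3. Say that $h$ *beats* $h'$ at round $t$ if the latest pass of their token preceding $t$ was made by $h$. Assign each round outside $H$ to a hub that beats the most hubs at that round.
> 4. For each color and each hub $h$, run a separate instance of Algorithm 1 on the rounds of that color assigned to $h$.
> 5. Each hub handles its own rounds by ordinary online gradient descent.

## 3 Regret Analysis

### 3.1 Assumptions

**Assumption 3.1.** The network $\mathcal G$ is a connected undirected graph on $n\ge2$ agents. A schedule is a finite set of timed events at the agents, between $1$ and $T$ of which are rounds. Events at the same agent have distinct times. Messages go from events to later events at neighboring agents. The order $\prec$ is generated by the messages and by the time order at each agent [23].

**Assumption 3.2.** Messages may carry everything their sender knows. The *view* of an event consists of that event and all events preceding it, their agents, times and messages, and the feedback of the rounds strictly preceding it. A *causal* algorithm chooses $x_t$ from $\mathcal G$, $T$, the view of $t$, and possibly shared randomness.

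**Assumption 3.3.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, lies in the unit ball, and contains $\pm e$ for a unit vector $e$. The losses are convex, with subgradients of norm at most $1$. The schedule and the losses are fixed before play.

The *price of not knowing the schedule* is

$$
\rho_T(\mathcal G)=\inf_{\text{causal algorithms}}\ \sup_{\text{schedules, losses}}\frac{\mathbb E\,\mathrm{Reg}}{R^*(P)}.
$$

The *vertex integrity* [21] of $\mathcal G$ is

$$
\iota=\min_{H}\big(|H|+\text{size of the largest component of }\mathcal G-H\big).
$$

Call $y\in\mathbb R_{\ge0}^P$ *feasible* if its sum over every chain of $P$ is at most $1$, and define

$$
\Phi(P)=\max_{y\text{ feasible}}\ \sum_{t\in P}\sqrt{y_t}.
$$

**Table 1: Notation.**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $P$ | Rounds, ordered by $\prec$ | $\iota$ | Vertex integrity |
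| $R^*(P)$ | Known-schedule minimax regret | $m$ | Number of hubs |
| $\Phi(P)$ | Proxy for $R^*(P)$ | $k$ | Largest size of a component of $\mathcal G-H$ |
| $\Delta_I$ | $z_b-z_a$ for $I=(a,b]$ | $W_I$ | Load on interval $I$ |

### 3.2 Regret of MOLD

The benchmark has a simple description, which we use as a tool.

**Proposition 3.4.** For every schedule, $\frac2\pi\Phi(P)\le R^*(P)\le\Phi(P)$.

The analysis of MOLD rests on two estimates. Within an epoch, the hub's iterates satisfy

$$
\sum_{t\text{ accepted}}\langle\tilde g_t,z_{b_t}-u\rangle\le\frac{\mu L}2-\frac\mu2\sum_I\|\Delta_I\|^2. \tag{4}
$$

The agents cannot play $z_{b_t}$, since it does not yet exist. Their local steps limit the resulting loss to $K\sum_IW_I\|\Delta_I\|$. The negative term in (4) absorbs this loss at a cost proportional to $\sum_IW_I^2$, and we show that this sum is at most $2L\Phi^2$.

**Theorem 3.5.** Under Assumptions 3.1–3.3, Algorithm 2 satisfies, on every schedule and for all losses,

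$$
\mathrm{Reg}\le800\,L^{3/2}\,m^{3/2}\sqrt{k+1}\;\Phi(P).
$$

**Theorem 3.6.** Under Assumptions 3.1–3.3, the following bounds hold, even if the message pattern is announced and only the activations are unknown.

1. If $\mathcal G$ has $\kappa$ disjoint connected sets of $\kappa$ agents each and $T\ge3\kappa^3$, then $\rho_T(\mathcal G)\ge\sqrt\kappa/6$.
2. If $T\ge n^4$, then $\rho_T(\mathcal G)\ge\frac14\sqrt{\log_2n}$.

**Corollary 3.7.** For every connected network and every $T\ge n^4$,

$$
\max\Big\{\frac{\iota^{1/4}}8,\ \frac{\sqrt{\log_2n}}4\Big\}\le\rho_T(\mathcal G)\le\min\big\{1300\,\iota^2L^{3/2},\ 5\sqrt n\big\}.
$$

**Corollary 3.8.** Let $\mathcal G$ be the tree whose root has $m$ children, each with $k$ leaves. For $T\ge3\min\{m,k\}^3$,

$$
\tfrac16\sqrt{\min\{m,k\}}\le\rho_T(\mathcal G)\le1100\,L^{3/2}\sqrt{\min\{m,k\}}.
$$

**Remark 3.9.** For $n^4\le T\le n^{O(1)}$, Corollary 3.7 gives $\rho_T(\mathcal G)=(\iota+\log n)^{\Theta(1)}$, up to constant factors. Near-optimality on every schedule is thus possible exactly when deleting a few agents leaves only small components.

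## 4 Examples

### 4.1 Comparing regret on one schedule

Take a star with $q$ leaves and $T=q^2$. The leaves act in turn, for $q$ rounds each. The report of leaf $i$ is in transit while leaf $i+1$ works, and it reaches leaf $i+2$ before that leaf starts.

There are $D=(q-1)q^2$ incomparable pairs, so $\sqrt{T+D}=\Theta(T^{3/4})$. Independent learners give the bound $q\sqrt q=T^{3/4}$ as well. However, the odd leaves form one chain and the even leaves another, so $\Phi\le\sqrt{2T}$. MOLD attains $O(\sqrt T\log^{3/2}T)$ without being told this structure. By Lemma A.1(d), it is also within the same logarithmic factor of $\sqrt{T+D}$ on every schedule of a star.

### 4.2 Comparing networks

**Table 2: Bounds on $\rho_T(\mathcal G)$ for $T\ge n^4$, up to constants.**

| Network | Lower bound | Upper bound |
|---|---|---|
| One server and its clients | $\sqrt{\log n}$ | $\log^{3/2}T$ |
| $O(1)$ servers, no links between clients | $\sqrt{\log n}$ | $\log^{3/2}T$ |
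| Two-tier tree with $m=k$ | $n^{1/4}$ | $n^{1/4}\log^{3/2}T$ |
| Ring, grid or complete graph | $n^{1/4}$ | $n^{1/2}$ |

The lower bound in the last row follows by cutting a Hamiltonian path into pieces of $\lfloor\sqrt n\rfloor$ agents.

## 5 Conclusion

We characterized the networks on which causal agents can nearly match the minimax regret of every schedule. Overlapping local steps and multiscale mixing achieve this when the vertex integrity is small, and no algorithm does when it is large. For stars and two-tier trees, the bounds agree up to logarithmic factors. We have not determined the exact exponent on general networks, or the exact power of the logarithm on stars. Our model also places no limit on message size.

## Appendix A: The Known-Schedule Benchmark

**Lemma A.1 (properties of $\Phi$).** Let $P_1,\dots,P_q$ partition $P$.

- (a) $\sum_c\Phi(P_c)\le\sqrt q\,\Phi(P)$.
- (b) If every $P_c$ is a chain, then $\Phi(P)\le\sum_c\sqrt{|P_c|}$. Equality holds for $q=1$.
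- (c) If all of $P_c$ precedes all of $P_{c'}$ whenever $c<c'$, then $\Phi(P)^2\le\sum_c\Phi(P_c)^2$.
- (d) $\Phi(P)\le\sqrt{|P|+2D}$, where $D$ is the number of incomparable pairs.

*Proof.* (a) Scale an optimal vector of $P_c$ by $\Phi(P_c)^2/\sum_{c'}\Phi(P_{c'})^2$. Together these vectors are feasible for $P$ and have value $(\sum_c\Phi(P_c)^2)^{1/2}$. Now apply Cauchy–Schwarz.

(b) Apply Cauchy–Schwarz on each chain. For a single chain, uniform weights attain the bound.

(c) Given a feasible $y$, let $\theta_c$ be the largest weight of a chain in $P_c$. These chains concatenate, so $\sum_c\theta_c\le1$. The value of $y$ is at most $\sum_c\sqrt{\theta_c}\,\Phi(P_c)$, and Cauchy–Schwarz applies again.

(d) We use the Caro–Wei argument. Let $d_t$ count the rounds incomparable with $t$. In a uniformly random permutation, the rounds that come before all rounds incomparable with them form a chain. This chain contains $t$ with probability $1/(1+d_t)$. Every feasible $y$ therefore has $\sum_ty_t/(1+d_t)\le1$, which gives $\sum_t\sqrt{y_t}\le(\sum_t(1+d_t))^{1/2}$. ∎

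**Proof of Proposition 3.4.** *Upper bound.* We use a fractional version of the splitting in [3, 4], with an optimality argument of the kind used for graph entropy [22].

Choose a random chain $C$ whose marginals $p_t=\Pr(t\in C)$ minimize $Z=\sum_t1/p_t$. First-order optimality gives $\sum_{t\in C'}p_t^{-2}\le Z$ for every chain $C'$. Hence $y_t=1/(Zp_t^2)$ is feasible, and $\sqrt Z\le\Phi(P)$.

For each chain $C$, maintain a point $x^C$, starting at $0$. After each round $t\in C$, replace it by $\Pi(x^C-\eta g_t/p_t)$. In round $t$, play $x_t=\mathbb E[x_t^C\mid t\in C]$, where $x_t^C$ is the value before the update. This uses only feedback preceding $t$. The usual gradient descent inequality along each chain gives

$$
\sum_t\langle g_t,x_t-u\rangle=\mathbb E\sum_{t\in C}\frac{\langle g_t,x_t^C-u\rangle}{p_t}\le\frac1{2\eta}+\frac\eta2\,\mathbb E\sum_{t\in C}p_t^{-2}=\frac1{2\eta}+\frac{\eta Z}2.
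$$

Take $\eta=Z^{-1/2}$.

*Lower bound.* Fix an optimal $y$, and let $\tau_t\le1$ be the largest weight of a chain ending at $t$. Then $s\prec t$ implies $\tau_s\le\tau_t-y_t$. For a standard Brownian motion $B$, set

$$
\sigma_t=\operatorname{sign}\big(B(\tau_t)-B(\tau_t-y_t)\big),\qquad f_t(x)=-\sigma_t\langle e,x\rangle.
$$

Each $\sigma_t$ has mean zero and is independent of $(\sigma_s)_{s\prec t}$, so every algorithm has expected loss zero. The increment defining $\sigma_t$ has correlation $\sqrt{y_t}$ with $B(1)$. By Sheppard's formula,

$$
\mathbb E[\sigma_t\operatorname{sign}B(1)]=\tfrac2\pi\arcsin\sqrt{y_t}\ge\tfrac2\pi\sqrt{y_t}.
$$

Comparing with $u=\operatorname{sign}(B(1))\,e$ gives expected regret at least $\frac2\pi\Phi(P)$. ∎

## Appendix B: Theoretical Regret of MOLD

### B.1 Notation

A hub $h$ *links* $(s,t)$ if it has an event $v$ with $s\prec v\prec t$. Consider a class of rounds, none of them at $h$. Write $s\prec_ht$ if $h$ links $(s,t)$, or if $s$ is an earlier round of the same agent. This is a partial order. We denote its value of $\Phi$ by $\Phi_h$.

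For the analysis only, let the hub process all rounds that never reach it after the schedule ends, in time order. This changes no play and no snapshot. We use two facts.

- **(F1)** The rounds of each agent are processed in order, and their snapshots are nondecreasing in time.
- **(F2)** If $s\prec_ht$ and the two rounds belong to different agents, then $s$ was processed before the snapshot of $t$ was taken.

Call a dyadic interval $I=(c,c+2^j]$ *left* if $c/2^j$ is even, and *right* otherwise. It lies in $\mathcal D(a,b]$ exactly when it is contained in $(a,b]$ and its dyadic parent is not. Equivalently,

$$
\begin{cases}
a\le c\ \text{ and }\ c+2^j\le b<c+2^{j+1},& I\text{ left},\\
c-2^j<a\le c\ \text{ and }\ c+2^j\le b,& I\text{ right}.
\end{cases} \tag{5}
$$

Thus $\mathcal D(a,b]$ has at most one interval of each length and side, and at most $2L$ intervals when $b\le T$.

A *segment* is a set of consecutive class rounds of one agent. Each $C_{i,I}$ is a segment. Indeed, by (F1), the rounds of $i$ accepted in an epoch are consecutive, and $a_t$ and $b_t$ are nondecreasing along them. Each inequality in (5) therefore selects a prefix or a suffix.

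We use the following guarantee [13, Corollary 5]. If all $\|\gamma_l\|\le1$, then for every $c$ and every $w$, learner (3) satisfies

$$
\sum_{l\le c}\langle\gamma_l,w_l-w\rangle\le\varepsilon+\|w\|\sqrt{c\ln\big(1+24c^2\|w\|^2/\varepsilon^2\big)}. \tag{6}
$$

### B.2 Regret with one hub

**Lemma B.1 (projection [15]).** We have $\|\tilde g_t\|\le1$ and $f_t(x_t)-f_t(u)\le\langle\tilde g_t,\tilde x_t-u\rangle$ for all $u\in\mathcal X$.

*Proof.* Step 3 either keeps $g_t$ or removes its component along $n_t$. Hence $\|\tilde g_t\|\le1$ and $\langle\tilde g_t,n_t\rangle\ge0$. The projection satisfies $\langle n_t,x_t-u\rangle\ge0$. Therefore

$$
\langle\tilde g_t,\tilde x_t-u\rangle\ge\langle\tilde g_t,x_t-u\rangle\ge\langle g_t,x_t-u\rangle\ge f_t(x_t)-f_t(u).\qquad∎
$$

**Lemma B.2 (descent at the hub).** Inequality (4) holds for every epoch and every $u\in\mathcal X$. The sum runs over all dyadic intervals completed in that epoch.

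*Proof.* The point $z_r$ minimizes $\langle\tilde g,z\rangle+\frac\mu2\sum_{j:2^j\mid r}\|z-z_{r-2^j}\|^2$ over $\mathcal X$. This function is $\mu\nu_r$-strongly convex, so

$$
\langle\tilde g,z_r-u\rangle\le\frac\mu2\sum_{j:2^j\mid r}\Big(\|u-z_{r-2^j}\|^2-\|u-z_r\|^2-\|z_r-z_{r-2^j}\|^2\Big).
$$

Sum over $r$. For each of the at most $L$ values of $j$, the first two terms telescope to at most $\|u\|^2\le1$. The third term contributes $-\|\Delta_I\|^2$ once for every completed $I$. ∎

The next lemma shows that the agents can compete with corrections chosen in hindsight.

**Lemma B.3 (local steps).** Let $(C_\alpha)$ be segments such that each round lies in at most $2L$ of them. Let $w_\alpha=(v_\alpha,\beta_\alpha)$ have norm at most $2$, and set

$$
\xi_t=\hat z_t+\sum_{\alpha:\,t\in C_\alpha}(v_\alpha-\beta_\alpha\hat z_t).
$$

Then

$$
\sum_t\langle\tilde g_t,\tilde x_t-\xi_t\rangle\le2+K\sum_\alpha\|w_\alpha\|\sqrt{|C_\alpha|}.
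$$

*Proof.* Split each segment into maximal dyadic windows. For a window $A$, let $w^A$ be the sum of $w_\alpha$ over the segments whose splitting uses $A$. Then $\|w^A\|\le4L$, and the left side equals

$$
\sqrt2\sum_A\sum_{t\in A}\langle\gamma_t,w_t^A-w^A\rangle.
$$

Since $\|\hat z_t\|\le1$, we have $\|\gamma_t\|\le1$, so (6) applies. Using $T<2^L$ and $L\le2^{L-1}$, its logarithm is at most

$$
\ln(1+384L^4T^4)\le\ln(25\cdot2^{8L})\le9L.
$$

At most $LT$ windows are started, so the terms $\varepsilon$ contribute at most $\sqrt2$ in total. The remaining terms contribute at most $3\sqrt{2L}\sum_A\|w^A\|\sqrt{|A|}$.

A segment $C$ uses at most two windows of each length. Their values $\sqrt{|A|}$ therefore sum to at most $2\sqrt{|C|}/(1-2^{-1/2})$. The triangle inequality and $6\sqrt2/(1-2^{-1/2})<30$ finish the proof. ∎

We now relate the quantities measured by the hub to the benchmark.

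**Lemma B.4 (loads).**

- (a) At every moment, $\sum_IW_I^2\le2L\Phi_h^2$.
- (b) Fix a closed epoch, and let $E_i$ be the late rounds of agent $i$ whose snapshot belongs to it. Then $E_i$ is a segment, and $\sum_i\sqrt{|E_i|}\le\Phi_h$.

*Proof.* (a) Fix a length and a side. Let $Z$ be the sum of $W_I^2$ over intervals of this type, and assume $Z>0$. By (5), each round lies in at most one $C_{i,I}$ of this type. Define

$$
y_t=\frac{W_I^2}{Z\,|C_{i,I}|}\quad\text{for }t\in C_{i,I},
$$

and $y_t=0$ for all other rounds.

Suppose $s\in C_{i,I}$ and $t\in C_{i',I}$ with $i\ne i'$. Both $(a_s,b_s]$ and $(a_t,b_t]$ contain $I$, so $a_t<b_s$ and $a_s<b_t$. By (F2), the two rounds are incomparable under $\prec_h$. For each $I$, a chain thus meets at most one set $C_{i,I}$, and its total weight is at most $\sum_IW_I^2/Z=1$. So $y$ is feasible, and

$$
\Phi_h\ge\sum_t\sqrt{y_t}=\sum_I\frac{W_I}{\sqrt Z}\sum_i\sqrt{|C_{i,I}|}=\sqrt Z.
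$$

Summing $Z\le\Phi_h^2$ over the $2L$ types proves (a).

(b) By (F1), the rounds of $i$ with a snapshot in this epoch are consecutive, and the late ones form a suffix of them. All these snapshots were taken before the epoch closed, and all these late rounds were processed afterwards. By (F2), rounds in different sets $E_i$ are incomparable. Hence the vector with $y_t=1/|E_i|$ on $E_i$, and zero elsewhere, is feasible. ∎

**Lemma B.5 (overall regret with one hub).** The regret of Algorithm 1 on its class is at most $400L^{3/2}\Phi_h$.

*Proof.* Assume the class is nonempty, so that $1\le\Phi_h\le T$. By Lemma B.4(a), an epoch closes only if $\lambda<\Phi_h$. Hence at most $L$ epochs close, and the values of $\lambda$ over all epochs sum to at most $4\Phi_h$.

Accepting a round raises at most $2L$ of the numbers $W_I$, each by at most $1$. At the end of any epoch, therefore,

$$
\Big(\sum_IW_I^2\Big)^{1/2}\le\sqrt{2L}\,(\lambda+1),\qquad\text{so}\qquad\sum_IW_I^2\le8L\lambda^2.
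$$

Fix $u\in\mathcal X$. Apply Lemma B.3 to the following segments, taken over all epochs:

- each final set $C_{i,I}$, with vector $(\Delta_I,0)$;
- each set $E_i$, with vector $(u,1)$.

For an accepted round, $\xi_t=z_{a_t}+\sum_{I\in\mathcal D(a_t,b_t]}\Delta_I=z_{b_t}$. For a late round, $\xi_t=u$. Lemmas B.1–B.4 now give

$$
\sum_t\big(f_t(x_t)-f_t(u)\big)\le2+\sqrt2KL\Phi_h+\sum_{\text{epochs}}\Big[\frac{\mu L}2+\sum_I\Big(KW_I\|\Delta_I\|-\frac\mu2\|\Delta_I\|^2\Big)\Big].
$$

Each inner summand is at most $K^2W_I^2/(2\mu)$. With $\mu=3K\lambda$, the bracket is at most $(\frac32+\frac43)KL\lambda$. The total is at most

$$
2+\big(\sqrt2+\tfrac{34}3\big)KL\Phi_h\le400L^{3/2}\Phi_h.\qquad∎
$$

### B.3 Regret with several hubs

The order $\prec_h$ ignores information that travels only through other hubs. We show that the assignment in Algorithm 2 makes this loss small.

First, the passes of each token form a chain that alternates between its two hubs. To see this, suppose it holds up to some time, and a hub then makes a new pass. The latest pass it knows of was made by the other hub. If that pass already had a successor, the successor would be this hub's own earlier pass, which it would know. So the new pass extends the chain.

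Write $h\Rightarrow_th'$ if $h=h'$ or $h$ beats $h'$ at $t$.

**Lemma B.6 (two links force a reply).** Let $s_1\prec t_1\preceq s_2\prec t_2$ be rounds. Suppose that, for $j=1,2$, the hub $h'$ links $(s_j,t_j)$ and $h\Rightarrow_{t_j}h'$. Then $h$ links $(s_1,t_2)$.

*Proof.* Assume $h\ne h'$. Let $v_j$ be an event of $h'$ with $s_j\prec v_j\prec t_j$. Let $p_j$ be the latest pass of the token $\{h,h'\}$ preceding $t_j$. It was made by $h$.

We have $p_j\not\prec v_j$. Otherwise $p_j$ would also be the latest pass preceding $v_j$. Then $h'$ would pass at $v_j$, which contradicts the choice of $p_j$.

Since $p_1\prec t_1\prec v_2$ and $p_2\not\prec v_2$, the two passes differ, and so $p_1\prec p_2$. By alternation, $h'$ makes a pass $p'$ with $p_1\prec p'\prec p_2$. The events $p'$ and $v_1$ are both at $h'$, and $p'\preceq v_1$ would imply $p_1\prec v_1$. Hence

$$
s_1\prec v_1\prec p'\prec p_2\prec t_2.\qquad∎
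$$

**Lemma B.7 (cost of choosing a hub).** Let $P'$ be the rounds of one color assigned to $h$, ordered by $\prec$. Then $\Phi_h\le2m\,\Phi(P')$.

*Proof.* Let $t\in P'$. For every hub $h''$ there is a hub $h'$ with $h\Rightarrow_th'\Rightarrow_th''$. Otherwise $h''$ would beat both $h$ and every hub that $h$ beats, contradicting the choice of $h$. This is Landau's argument [20].

Take a chain of $P'$ and cut it into maximal stretches $B_1,B_2,\dots$ played by a single agent. Let $s_j$ be the last round of $B_j$, and let $t_j$ be the first round of $B_{j+1}$. Their agents are distinct and have the same color, so they lie in different components of $\mathcal G-H$. Some hub $h_j''$ therefore links $(s_j,t_j)$. Choose $h_j'$ with $h\Rightarrow_{t_j}h_j'\Rightarrow_{t_j}h_j''$.

Among any $4m^2$ consecutive indices, some pair $(h',h'')$ occurs at four indices $j_1<j_2<j_3<j_4$. By Lemma B.6, $h'$ links both $(s_{j_1},t_{j_2})$ and $(s_{j_3},t_{j_4})$. A second application shows that $h$ links $(s_{j_1},t_{j_4})$.

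Thus all of $B_j$ precedes all of $B_{j+4m^2}$ under $\prec_h$. Grouping stretches by their index modulo $4m^2$ splits the chain into at most $4m^2$ chains of $\prec_h$. If $y$ is feasible for $\prec_h$, it follows that $y/(4m^2)$ is feasible for $P'$. ∎

**Proof of Theorem 3.5.** Algorithm 2 partitions the rounds into at most $mk+m$ classes, and the joint regret is at most the sum of the class regrets.

By Lemmas B.5 and B.7, a class $P'$ served by Algorithm 1 contributes at most $800mL^{3/2}\Phi(P')$. The rounds of a hub form a chain $P'$. On it, online gradient descent with step $2/\sqrt c$ in its $c$-th round has regret at most $3\sqrt{|P'|}=3\Phi(P')$. Lemma A.1(a) completes the proof. ∎

## Appendix C: Lower Bounds

A *block* is a random schedule on a fixed time window, with a sign $\sigma_t\in\{\pm1\}$ and the loss $f_t(x)=-\sigma_t\langle e,x\rangle$ for each round. Its message pattern is deterministic and ends by delivering all feedback to all agents.

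Call a block *fair* if, for every possible view, a round with that view occurs with sign $+1$ and with sign $-1$ with equal probability. A view includes its agent and time, so at most one round has any given view.

**Lemma C.1 (repeating a fair block).** Suppose a fair block has between $1$ and $M$ rounds. Let $V=\mathbb E(\sum_t\sigma_t)^2$ and $F=\mathbb E\,\Phi^2$. If $N$ is an integer with $NV\ge M^2$ and $NM\le T$, then

$$
\rho_T(\mathcal G)\ge\tfrac12\sqrt{V/F}.
$$

*Proof.* Concatenate $N$ independent blocks, and let $S$ be the sum of all signs. Condition on the algorithm's randomness and on the earlier blocks. Each play is then a function of its view within the current block. Fairness gives expected loss zero, so $\mathbb E\,\mathrm{Reg}=\mathbb E|S|$.

Fairness also gives each block sum mean zero. Hence $\mathbb ES^2=NV$ and

$$
\mathbb ES^4\le NM^2V+3N^2V^2\le4N^2V^2.
$$

By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\frac12\sqrt{NV}$.

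On the other hand, Proposition 3.4 and Lemma A.1(c) give $\mathbb ER^*(P)\le\sqrt{NF}$. An algorithm with ratio $\rho$ on every instance must therefore satisfy $\frac12\sqrt{NV}\le\rho\sqrt{NF}$. ∎

**Proof of Theorem 3.6, part 1.** Call the $\kappa$ connected sets *groups*. A block has $\kappa$ steps. After each step, every group shares all information internally. No message passes between groups until the block ends. The outcomes are as follows.

- **Outcome $j\in\{1,\dots,\kappa\}$, with probability $p_j=q(1+1/\kappa)^{\kappa-j}$.** One uniformly random group is active. At each step before $j$, an independent uniform member plays with sign $+1$. At step $j$, all members play simultaneously with sign $-1$. No further rounds occur.
- **Outcome $*$, with probability $q$.** All groups are active. In each group, at every step, an independent uniform member plays with sign $+1$.

Since $\sum_jp_j=q\kappa\big((1+1/\kappa)^\kappa-1\big)\in[q\kappa,2q\kappa]$, normalization gives $1/(3\kappa)\le q\le1/\kappa$.

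A view at step $j$ specifies the acting agent and the $j-1$ earlier players of its group, all of whom had sign $+1$. It occurs with sign $-1$ and with sign $+1$ with respective probabilities

$$
\frac{p_j}\kappa\,\kappa^{-(j-1)}\qquad\text{and}\qquad\Big(q+\frac1\kappa\sum_{l>j}p_l\Big)\kappa^{-j}.
$$

Summing the geometric series gives $q+\frac1\kappa\sum_{l>j}p_l=p_j$, so the block is fair.

Outcome $*$ has sign sum $\kappa^2$, so $V\ge q\kappa^4\ge\kappa^3/3$. It consists of $\kappa$ chains of length $\kappa$, so it has $\Phi^2\le\kappa^3$ by Lemma A.1(b). Outcome $j$ has $\Phi^2\le j-1+\kappa^2\le2\kappa^2$ by Lemma A.1(b, c). Hence $F\le3\kappa^2$.

Lemma C.1 with $M=\kappa^2$ and $N=3\kappa$ gives $\rho_T(\mathcal G)\ge\sqrt\kappa/6$. ∎

In this construction the expected number of rounds is at most $9\kappa^2$, and every causal algorithm has expected regret at least $\kappa^2/2$. Its regret is thus linear in the expected number of rounds, although $\mathbb ER^*(P)\le3\kappa^{3/2}$.

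**Proof of Theorem 3.6, part 2.** A block has $\ell=\lfloor\log_2n\rfloor$ steps and no messages until its end. The outcomes are as follows.

- **Outcome $j\in\{1,\dots,\ell\}$, with probability $p_j=nq2^{\ell-j}$.** One uniformly random agent plays at steps $1,\dots,j$. The last sign is $-1$ and the others are $+1$.
- **Outcome $*$, with probability $q$.** Every agent plays at all $\ell$ steps, always with sign $+1$.

Normalization gives $q=1/(1+n(2^\ell-1))\ge n^{-2}$. A view at step $j$ occurs with sign $-1$ with probability $p_j/n$. It occurs with sign $+1$ with probability $q+\frac1n\sum_{l>j}p_l=p_j/n$. So the block is fair.

We have $V\ge qn^2\ell^2$. By Lemma A.1(b), $F\le\ell+qn^2\ell\le2qn^2\ell$. Lemma C.1 with $M=n\ell$ and $N=n^2$ gives

$$
\rho_T(\mathcal G)\ge\sqrt{\ell/8}\ge\tfrac14\sqrt{\log_2n}.\qquad∎
$$

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 3.7.** The minimum defining $\iota$ is attained by a nonempty set $H$, because one hub is never worse than none. For this set, $m\le\iota$ and $k+1\le\iota$. Theorem 3.5 and Proposition 3.4 give

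$$
\rho_T(\mathcal G)\le400\pi\,\iota^2L^{3/2}\le1300\,\iota^2L^{3/2}.
$$

If every agent instead runs online gradient descent alone, Lemma A.1(a) bounds the regret by $3\sqrt n\,\Phi(P)\le5\sqrt n\,R^*(P)$.

For the lower bound, let $\kappa$ be the largest integer such that $\mathcal G$ has $\kappa$ disjoint connected sets of $\kappa$ agents each. A maximal family of disjoint connected sets of size $\kappa+1$ has at most $\kappa$ members. Deleting them leaves components of size at most $\kappa$. Hence

$$
\iota\le\kappa(\kappa+1)+\kappa\le3\kappa^2.
$$

Since $3\kappa^3\le3n^{3/2}\le n^4$, both parts of Theorem 3.6 apply. Finally, $\sqrt\kappa/6\ge\iota^{1/4}/8$. ∎

**Proof of Corollary 3.8.** The subtrees of the root's children provide the sets required by Theorem 3.6, with $\kappa=\min\{m,k\}$.

For the upper bound, consider two partitions of the rounds.

1. The leaves of each child form a class, with that child as hub. Each non-leaf agent forms its own class. This gives $2m+1$ classes.
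2. For each $j\le k$, the $j$-th leaves of all children form a class. The children form one more class. All these classes use the root as hub, and the root forms its own class. This gives $k+2$ classes.

In every class with a hub, each path between two different agents passes through that hub. So $\prec_h$ equals $\prec$ on the class, and Lemma B.5 applies without further loss. The remaining classes are chains and use online gradient descent.

The smaller partition has at most $3\min\{m,k\}$ classes. Lemma A.1(a) and Proposition 3.4 give

$$
\rho_T(\mathcal G)\le200\pi\sqrt3\,L^{3/2}\sqrt{\min\{m,k\}}\le1100\,L^{3/2}\sqrt{\min\{m,k\}}.\qquad∎
$$
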